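# A SHORT PROOF OF SURE COVERAGE FOR THE SCREENING AND RANKING ALGORITHM IN MULTIPLE SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Min and Zhang (2016) extended the screening and ranking algorithm (SaRa) to change-points shared by many samples, and stated a sure coverage theorem for six ways of combining the samples. We give a short proof of this theorem. As in their analysis, the sequence length and the change-points are fixed, the errors are Gaussian with known variance, each jump is zero or normally distributed, and the number of samples grows. Only windows lying inside the sequence are scanned. The proof rests on one comparison lemma, which uses only the monotonicity of the higher criticism and adaptive Fisher statistics and needs no limit theory for their null distributions. It also gives more than coverage. For every bandwidth up to half the shortest segment, a threshold depending on the jump distributions recovers the change-points exactly, with probability tending to one. We also prove their second theorem: at a fixed level, the six statistics miss a change-point with exponentially small probability, whereas the maximum statistic does not attain an exponential rate.

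**Keywords and phrases:** change-point detection; sure coverage; order statistics; higher criticism; adaptive Fisher's method

## 1. Introduction

A copy number variant appears in array data as a stretch of markers with shifted mean intensity. Inherited variants tend to have the same endpoints in different people, so evidence for an endpoint can be pooled across samples. Song, Min and Zhang (2016), hereafter SMZ, do this by combining local scan statistics and keeping the large local maxima of the result. Their main theorem says that the procedure finds the right number of change-points, each to within one bandwidth, as the number of samples increases. This paper gives an elementary proof.

### 1.1. Statistical model

We observe $N$ sequences of length $T$,

$$Y_{i,t}=\mu_{i,t}+\varepsilon_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T.$$

The errors are independent $N(0,1)$ variables, independent of the means. Known unequal variances reduce to this case by scaling, as in SMZ. The means can change only at the points of $\boldsymbol\theta=\{\tau_1<\dots<\tau_J\}$, where $J\ge1$. Set $\tau_0=0$, $\tau_{J+1}=T$ and $L=\min_j(\tau_j-\tau_{j-1})$. Both $T$ and $\boldsymbol\theta$ stay fixed as $N\to\infty$.

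For each $j$, the jumps $\delta_{i,j}=\mu_{i,\tau_j+1}-\mu_{i,\tau_j}$ are independent across $i$, with

$$\delta_{i,j}=0\ \text{ with probability }1-\pi_j,\qquad \delta_{i,j}\sim N\big(\Delta_j,(\eta_j^*)^2\big)\ \text{ with probability }\pi_j.\tag{1.1}$$

The parameters are fixed. We have $\pi_j>0$ and $(\Delta_j,\eta_j^*)\ne(0,0)$, which just says that $\tau_j$ is a change-point. The case $\eta^*_j=0$ is allowed, and jumps at different change-points may be dependent.

### 1.2. Current methods

Niu and Zhang (2012) introduced SaRa for one sequence and proved its sure coverage as the sequence length grows, with a threshold equal to half the smallest jump. We borrow from them the plan of placing the threshold at an intermediate signal strength. Hao, Niu and Zhang (2013) developed the single sample theory further.

For many sequences, Zhang et al. (2010) and Siegmund, Yakir and Zhang (2011) used sums and weighted sums of squared scan statistics. Jeng, Cai and Li (2013) used the higher criticism of Donoho and Jin (2004). Chan and Walther (2015) and Hu et al. (2021) obtained detection boundaries when the carriers are sparse and $T$ grows, a regime that we do not consider.

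The closest work is SMZ, who proposed the adaptive Fisher statistic and the two theorems treated here. Their article does not print the proofs, and we have not seen them. We therefore cannot make a step by step comparison, and we know of no other proof. None of their results is used below.

### 1.3. Motivations

There are two difficulties in proving sure coverage. First, the higher criticism and adaptive Fisher statistics are maxima over a growing number of dependent terms. The usual calibration of higher criticism relies on an iterated logarithm limit theorem for the standardized empirical process (Donoho and Jin, 2004). Second, separating change-points from pure noise does not by itself give the right count. The points near a change-point also carry signal, and two of them, one on each side, could both be local maximizers.

One comparison removes both difficulties. We evaluate the statistic on the exact quantiles of a distribution with intermediate signal strength. With high probability, the upper half of a stronger sample lies above these quantiles, rank by rank, and the upper half of a weaker sample lies below them. Monotonicity then orders the statistics, and their actual sizes never have to be computed.

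The facts about uniform order statistics that we use are classical; see Rényi (1953), Wellner (1978), and Shorack and Wellner (1978). We derive what we need from the strong law of large numbers. Related asymptotic comparisons of individual order statistics appear in Ghosh and Nanda (2021).

Section 2 recalls the algorithm, Section 3 states the theorems, and Section 4 proves them.

## 2. Method

### 2.1. SaRa for a single sample

For an integer bandwidth $h\ge1$ and $h\le t\le T-h$, the standardized scan statistic is

$$\tilde D_i(t)=\frac1{\sqrt{2h}}\sum_{k=1}^h\,(Y_{i,t-k+1}-Y_{i,t+k}).$$

The jump at $\tau_j$ enters the $k$th term exactly when $k>|t-\tau_j|$. Hence

$$\tilde D_i(t)=e_i(t)-\sum_{j=1}^J\frac{(h-|t-\tau_j|)_+}{\sqrt{2h}}\,\delta_{i,j},\tag{2.1}$$

where $e_1(t),\dots,e_N(t)$ are independent $N(0,1)$ variables, independent of the jumps. We call $t$ *$h$-flat* if $|t-\tau_j|\ge h$ for all $j$. At such a point the sum in (2.1) vanishes.

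### 2.2. Combining test statistics from multiple samples

Let $F_0(x)=2\{1-\Phi(x)\}$. The first four combined statistics have the form $W(t)=\sum_{i}f(|\tilde D_i(t)|)$, with the following choices of $f$. Here $\pi_0\in(0,1]$ is fixed.

| Statistic | $f(x)$ |
|---|---|
| $W^{Sum}$ | $x^2$ |
| $W^{WSum}$ | $x^2/\{1+(\pi_0^{-1}-1)e^{-x^2/2}\}$ |
| $W^{Fisher}$ | $-\log F_0(x)$ |
| $W^{Stouffer}$ | $\Phi^{-1}\{1-F_0(x)\}$ |

The other two use the ordered $p$-values $p_{(1)}\le\dots\le p_{(N)}$, where $p_i=F_0(|\tilde D_i(t)|)$. Define

$$HC_i=\sqrt N\,\frac{i/N-p_{(i)}}{\sqrt{p_{(i)}(1-p_{(i)})}},\qquad \tilde V_i=\frac{-\sum_{l\le i}\log p_{(l)}-v_i}{s_i},$$

where $v_i=\sum_{k=1}^N\min(1,i/k)$ and $s_i^2=\sum_{k=1}^N\min(1,i/k)^2$. For an integer $n_0$ with $1\le n_0\le N/2$, set

$$W^{HC}(t)=\max_{n_0\le i\le N/2}HC_i,\qquad W^{AF}(t)=\max_{n_0\le i\le N/2}\tilde V_i.$$

These are (2.8) and (2.7) of SMZ, the versions used in their algorithm.

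### 2.3. SaRa for multiple samples

**Algorithm.** *Given $h$, a threshold $\lambda$ and one of the six statistics:*

1. *Compute $W(t)$ for $h\le t\le T-h$.*
2. *Call $t$ a local maximizer if $W(t)>W(t')$ for all scanned $t'$ with $0<|t'-t|<h$.*
3. *Return the set $\hat{\boldsymbol\theta}$ of local maximizers with $W(t)>\lambda$, and its size $\hat J$.*

**Remark 1.** In their implementation, SMZ also scan incomplete windows, padded with the mean of the sequence. Their theory takes $\tilde D_i(t)$ to be $N(0,1)$ at every flat point, which presupposes complete windows. We follow the theory. Section 5 shows that sure coverage can fail if padded windows are included.

## 3. Statistical properties

The first theorem concerns estimation of $\boldsymbol\theta$, and the second concerns power at a fixed level. Both assume the model of Section 1.1.

**Theorem 1.** *Let $W$ be any of the six statistics, and let $1\le h\le (L+1)/2$. There are nonrandom thresholds $\lambda=\lambda_N$ such that*

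$$\lim_{N\to\infty}P(\hat{\boldsymbol\theta}=\boldsymbol\theta)=1.$$

*In particular, $P(\{\hat J=J\}\cap\{\boldsymbol\theta\subset\hat{\boldsymbol\theta}\pm h\})\to1$, where $\hat{\boldsymbol\theta}\pm h=\bigcup_{t\in\hat{\boldsymbol\theta}}(t-h,t+h)$.*

The last assertion, for some $h$ and $\lambda$, is Theorem 1 of SMZ. Our range of bandwidths is never empty, since $L\ge1$. As in SMZ, the threshold depends on the distributions (1.1). The next result, their Theorem 2, uses a threshold computed from the null distribution alone.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $1\le h\le L$ and $1\le j\le J$.*

*(a) Let $W$ be any of the six statistics, and let $\lambda$ be exceeded with probability $\alpha$ under the flat-point distribution of $W$. There is $\kappa>0$ such that $P(W(\tau_j)\le\lambda)\le e^{-\kappa N}$ for all large $N$.*

*(b) Let $\lambda^*$ be exceeded with probability $\alpha$ under the flat-point distribution of $\max_i|\tilde D_i(t)|$. Then $\beta_N=P(\max_i|\tilde D_i(\tau_j)|\le\lambda^*)$ satisfies $\beta_N\to0$ and $N^{-1}\log\beta_N\to0$.*

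**Remark 2.** By (2.1), a carrier's scan statistic at $\tau_j$ has variance $1+h(\eta_j^*)^2/2$. SMZ write $1+(\eta_j^*)^2$. The difference amounts to rescaling $\eta_j^*$ and affects neither theorem.

## 4. Proofs

### 4.1. The comparison lemma

Fix $j$ and drop it from the notation. Let $\delta$ have the distribution (1.1), and let $e\sim N(0,1)$ be independent of it. For an *amplitude* $a\ge0$, put

$$Z_a=|e-a\delta|,\qquad F_a(x)=P(Z_a>x).$$

Each $F_a$ is a continuous decreasing bijection from $(0,\infty)$ to $(0,1)$, and $F_0$ agrees with its earlier definition. Let $W_a$ denote the combined statistic of $N$ independent copies of $Z_a$.

**Lemma 1.** *If $0\le a<b$, then $F_b(x)>F_a(x)$ for all $x>0$, and $F_b(x)/F_a(x)\to\infty$ as $x\to\infty$.*

*Proof.* The function $u\mapsto P(|e-u|>x)$ is even, with derivative $\phi(x-u)-\phi(x+u)>0$ for $u>0$. Since $P(\delta\ne0)>0$, conditioning on $\delta$ gives the first claim.

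For the second, assume by symmetry that $\Delta\ge0$, and write $\eta=\eta^*$. On $(0,\infty)$, the density of $Z_a$ is a linear combination of the densities of $N(0,1)$ and $N(\pm a\Delta,1+a^2\eta^2)$. The density of $Z_b$ is at least $\pi$ times that of $N(b\Delta,1+b^2\eta^2)$. This last normal law has a larger variance than the other three if $\eta\ne0$, and the same variance and a larger mean if $\eta=0$. In either case the ratio of the density of $Z_b$ to that of $Z_a$ tends to infinity. Integrating gives the claim. ∎

We now define a nonrandom *reference value* $B_N(c)$ for each amplitude $c\ge0$.

* For the four sums, $B_N(c)=N\,Ef(Z_c)$.
* For $W^{HC}$ and $W^{AF}$, $B_N(c)$ is the value of the statistic when the $i$th largest absolute scan statistic equals $x_i=F_c^{-1}(i/N)$ for every $i\le N/2$.

**Lemma 2.** *If $a>c\ge0$, then $P(W_a>B_N(c))\to1$. If $0\le a<c$, then $P(W_a<B_N(c))\to1$.*

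*Proof for the sums.* Each $f$ is strictly increasing and bounded above by a multiple of $1+x^2$. Also $f(Z_0)$ is either nonnegative or standard normal. By Lemma 1, $Ef(Z_a)$ is therefore finite and strictly increasing in $a$. Apply the law of large numbers.

*Proof for $W^{HC}$ and $W^{AF}$.* Let $Z_{(1)}\ge\dots\ge Z_{(N)}$ be the ordered copies of $Z_a$. Both $HC_i$ and $\tilde V_i$ strictly increase when $p_{(1)},\dots,p_{(i)}$ all decrease. For $HC_i$ this follows from

$$\frac{q-p}{\sqrt{p(1-p)}}=q\sqrt{\frac{1-p}{p}}-(1-q)\sqrt{\frac p{1-p}}.$$

So it suffices to show that, with probability tending to one, $Z_{(i)}-x_i$ has the sign of $a-c$ for all $i\le N/2$.

The variables $U_{(i)}=F_a(Z_{(i)})$ are the increasing order statistics of $N$ independent uniforms. Their joint law is that of $(S_i/S_{N+1})_{i\le N}$, where $S_1,S_2,\dots$ are the partial sums of independent standard exponentials (Rényi, 1953). Only the law for each $N$ matters, so we may take $U_{(i)}=S_i/S_{N+1}$. Put

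$$R_{N,i}=\frac{U_{(i)}}{i/N}=\frac{S_i}{i}\cdot\frac N{S_{N+1}}.$$

By the strong law of large numbers, almost surely

$$K:=\sup_{N\ge i\ge1}|\log R_{N,i}|<\infty,\qquad \lim_{k\to\infty}\ \sup_{N\ge i\ge k}|\log R_{N,i}|=0.\tag{4.1}$$

Fix an outcome for which (4.1) holds, and let $\rho(x)=|\log\{F_a(x)/F_c(x)\}|$. By Lemma 1, $\rho$ is continuous, positive and tends to infinity. It therefore has a lower bound $\gamma>0$ on $[F_c^{-1}(1/2),\infty)$, an interval that contains all the $x_i$. Choose $k$ so that $|\log R_{N,i}|<\gamma$ whenever $N\ge i\ge k$. For each of the finitely many $i<k$, we have $x_i\to\infty$ as $N\to\infty$, so eventually $\rho(x_i)>K$. Thus, for all large $N$,

$$|\log R_{N,i}|<\rho(x_i)\qquad\text{for all }i\le N/2.$$

Since $F_c(x_i)=i/N$,

$$\log\frac{F_a(x_i)}{F_a(Z_{(i)})}=\log\frac{F_a(x_i)}{F_c(x_i)}-\log R_{N,i}.$$

The first term on the right has the sign of $a-c$ and exceeds the second in absolute value. The left side has the sign of $Z_{(i)}-x_i$. The required signs therefore hold for all large $N$ almost surely, and hence with probability tending to one. ∎

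### 4.2. Proof of Theorem 1

Since $2h-1\le L$, the sets $I_j=\{t:|t-\tau_j|<h\}$ are disjoint and lie in the scanned range. Every other scanned point is $h$-flat. Let

$$c=\frac{h-1/2}{\sqrt{2h}},\qquad \lambda=\min_{1\le j\le J}B_{N,j}(c),$$

where $B_{N,j}$ is the reference value for the $j$th jump distribution.

By (2.1), $W(t)$ has the law of $W_a$ with $a=(h-|t-\tau_j|)/\sqrt{2h}$ when $t\in I_j$, and with $a=0$ when $t$ is flat. This amplitude is greater than $c$ at $\tau_j$ and less than $c$ at the other points. Apply Lemma 2 to the finitely many pairs $(j,t)$. With probability tending to one,

$$W(\tau_j)>B_{N,j}(c)>W(t)\quad\text{for every }j\text{ and every }t\text{ that is flat or in }I_j\setminus\{\tau_j\}.$$

On this event, each $\tau_j$ is a local maximizer with $W(\tau_j)>\lambda$. No other point of $I_j$ is a local maximizer, because $\tau_j$ is at distance less than $h$ and has a larger value. Every flat point has $W(t)<\lambda$. Hence $\hat{\boldsymbol\theta}=\boldsymbol\theta$. ∎

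### 4.3. Proof of Theorem 2

Let $b=\sqrt{h/2}$. Since $h\le L$, (2.1) shows that the $|\tilde D_i(\tau_j)|$ are independent copies of $Z_b$.

*Part (a), the sums.* Take $c=b/2$. By Lemma 2, $P(W_0>B_N(c))\to0$, so $\lambda\le B_N(c)$ for large $N$. Let $X=Ef(Z_c)-f(Z_b)$. Then $EX<0$. Also $Ee^{sX}<\infty$ for $s>0$, because $Ee^{-sf(Z_b)}\le Ee^{-sf(Z_0)}<\infty$. The right derivative of $Ee^{sX}$ at zero is $EX$, so $Ee^{sX}<1$ for some $s>0$. Markov's inequality gives $P(W_b\le\lambda)\le(Ee^{sX})^N$ for large $N$.

*Part (a), $W^{HC}$ and $W^{AF}$.* We show that $\lambda$ is eventually below any positive multiple of $\sqrt N$, and that $W_b$ exceeds some such multiple except with exponentially small probability.

At amplitude zero, $p_{(i)}=R_{N,i}\,i/N$. Splitting into $i<k$ and $i\ge k$ in (4.1) shows that, almost surely,

$$M_N:=\max_{i\le N}\sqrt{i/N}\,\big(R_{N,i}^{-1}-1\big)_+\to0.$$

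Let $i\le N/2$. If $R_{N,i}\ge1$, then $HC_i\le0$. Otherwise $p_{(i)}<1/2$, and

$$HC_i\le\sqrt{2i}\,\frac{1-R_{N,i}}{\sqrt{R_{N,i}}}\le\sqrt{2N}\,M_N.$$

Next, $v_i=\sum_{l\le i}\sum_{k=l}^N k^{-1}\ge\sum_{l\le i}\log(N/l)$ and $s_i\ge\sqrt i$. Using $\log y\le y-1$, we get

$$\tilde V_i\le\frac1{\sqrt i}\sum_{l\le i}\big(R_{N,l}^{-1}-1\big)_+\le\frac{M_N}{\sqrt i}\sum_{l\le i}\sqrt{N/l}\le2\sqrt N\,M_N.$$

So $W_0\le2\sqrt N\,M_N$ for both statistics, and $\limsup\lambda/\sqrt N\le0$.

At amplitude $b$, we have $p_{(i)}=g(U_{(i)})$ with $g=F_0\circ F_b^{-1}$. This function is continuous and increasing, and $g(u)<u$ by Lemma 1. Choose $\gamma\in(0,1/2)$ so small that

$$g(1/2+\gamma)<\frac12,\qquad -\int_0^{1/2}\log g(u+\gamma)\,du>-\int_0^{1/2}\log u\,du=\frac{1+\log2}2.\tag{4.2}$$

This is possible by continuity and monotone convergence.

Let $m=\lfloor N/2\rfloor$. Hoeffding's (1963) inequality, $P(\mathrm{Bin}(N,q)\le N(q-\gamma))\le e^{-2N\gamma^2}$, gives $P(U_{(i)}>i/N+\gamma)\le e^{-2N\gamma^2}$ for $i\le m$. So, outside an event of probability at most $Ne^{-2N\gamma^2}$,

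$$p_{(i)}\le g(i/N+\gamma)\qquad\text{for all }i\le m.$$

Substitute these bounds into $HC_m$ and $\tilde V_m$, and note that $v_m/N\to(1+\log2)/2$ and $s_m\le\sqrt N$. The first inequality in (4.2) gives $HC_m\ge C\sqrt N$, and the second, by convergence of Riemann sums, gives $\tilde V_m\ge C\sqrt N$. Here $C>0$ is a constant and $N$ exceeds a nonrandom bound. Since $n_0\le m$, we conclude that $P(W_b\le\lambda)\le Ne^{-2N\gamma^2}$ for large $N$.

*Part (b).* The threshold satisfies $\{1-F_0(\lambda^*)\}^N=1-\alpha$. Hence $\lambda^*\to\infty$ and $NF_0(\lambda^*)\to-\log(1-\alpha)>0$. By Lemma 1, $NF_b(\lambda^*)\to\infty$, so

$$\beta_N=\{1-F_b(\lambda^*)\}^N\to0,\qquad N^{-1}\log\beta_N=\log\{1-F_b(\lambda^*)\}\to0.$$

This completes the proof. ∎

## 5. Discussion

The proof of Theorem 1 never uses the constants $v_i$ and $s_i$, or the value of $n_0$. It applies unchanged to any function of the $\lfloor N/2\rfloor$ smallest $p$-values that strictly increases when they all decrease. The maximum statistic is one example, so it also recovers $\boldsymbol\theta$ exactly. In this model, the advantage of pooling lies in the rate given by Theorem 2.

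The restriction to complete windows cannot be dropped. Take $T=3$, let every sample have mean vector $(0,1,11)$, and use $W^{Sum}$ with padding at $t=1,2,3$. Here $\boldsymbol\theta=\{1,2\}$.

* For $h=1$, the limits of $W(t)/N$ are $3/2$, $51$ and $149/6$. A threshold that keeps $t=1$ eventually keeps all three points.
* For $h=2$, the limits are $50/3$, $149/3$ and $25/6$. Eventually $t=2$ is the only local maximizer.
* For $h\ge3$, there is at most one local maximizer.

Thus no bandwidth and threshold give sure coverage for the padded scan in this example.

Finally, our argument takes a union over finitely many positions and holds the jump distributions fixed. Letting $T$ grow, or letting the carrier proportions tend to zero, would require a quantitative version of Lemma 2.
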